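\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Worst-Case Optimal Rates for a Greedy Separable Representation of Continuous Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consagra, Cole, Qiu and Zhang represent a sample of brain connectomes, modeled as random symmetric kernels, using $K$ greedily chosen functions $\xi_k\otimes\xi_k$. They prove a large-sample mean squared error of $O(1/K)$, under summability conditions and the requirement that one orthonormal system diagonalize every realization. We remove this requirement for a relaxed deflation form of their procedure, which agrees with theirs whenever the requirement holds. If the eigenvalue tails of the marginal and full covariance operators are $O(m^{-\alpha})$ and $O(n^{-\beta})$, the expected in-sample error is $O(K^{-\gamma})$ at every sample size, where $\gamma=\max\{\alpha/2,\alpha\beta/(\alpha+\beta)\}$. No choice of symmetric separable functions has a better worst-case rate. For kernels on the cortical surface with Sobolev smoothness $s$, the rate is $K^{-s/2}$, the worst-case rate of functional principal components. For kernels in a finite-dimensional spline space, these bounds also hold for an alternating optimization scheme that needs no global maximization, up to a term proportional to its tolerance. Under the original assumptions we determine the error exactly, show that it is $o(1/K)$, and find the best constant.
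\end{abstract}

\section{Introduction}\label{sec:intro}

In the continuous model of structural connectivity \citep{moyer}, a connectome is a symmetric function on $\Omega\times\Omega$, where $\Omega$ is a pair of spheres parameterizing the cortical surface. The covariance of such a random function $U$ lives on an eight-dimensional domain, which puts functional principal components analysis (FPCA) out of reach. \citet{ccqz}, hereafter CCQZ, instead select separable functions $\xi_1\otimes\xi_1,\dots,\xi_K\otimes\xi_K$ one at a time from a sample $U_1,\dots,U_N$. Their Theorem~1, first stated by \citet{ccz}, bounds the mean squared residual as $N\to\infty$ by
\begin{equation}\label{eq:old}
\frac{B_1^2\left(\sum_k\sqrt{\rho_k}\right)^2}{K+1}.
\end{equation}
Here the $\rho_k$ are the covariance eigenvalues and $B_1$ bounds the expansion coefficients of the eigenfunctions.

This guarantee has three limitations. First, its hypotheses force all realizations of $U$ to commute as integral operators. Second, the rate stays at $1/K$ however smooth the data are. Third, it assumes that each selection is a global optimum, although rank-one tensor approximation is NP-hard \citep{hillar}.

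The second limitation is shared by the general theory of greedy approximation. Squared error $O(1/K)$ is classical for relaxed and orthogonal greedy algorithms \citep{jones,barron,devore,bcdd}. Versions for several functions at once are due to \citet{lutoborski} and \citet{leviatan}, and the same rate is obtained for tensor product dictionaries by \citet{lebris} and \citet{liu}. The faster rates of \citet{siegel} and \citet{li} need a compact dictionary, whereas the functions $\xi\otimes\xi$ include an infinite orthonormal sequence. Rank-one deflation converges geometrically in finite dimensions, at a speed that depends on the ambient dimension \citep[Proposition~2.6]{ribot}. Fast rates for sums of products are known by other means: \citet{bazarkhanov} split the function into trigonometric blocks and give each block a budget of terms. We show that a single greedy sequence attains optimal rates without being given a basis, a budget or the smoothness. The contributions are as follows.
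\begin{enumerate}
\item For a relaxed deflation form of the CCQZ procedure, we prove an error bound valid for every sample (Theorem~\ref{thm:oracle}). Under polynomial decay of two spectra it gives a rate $K^{-\gamma}$, and $\gamma$ can be arbitrarily large (Theorem~\ref{thm:rates}(i)). The exponent is optimal in the worst case for every pair of decay exponents (Theorem~\ref{thm:lower}).
\item The same procedure beats \eqref{eq:old} when only trace norms of the eigenfunctions are controlled. Under the assumptions of CCQZ it is their procedure, and we find its exact error and the sharp constant (Theorem~\ref{thm:rates}(ii) and (iii)).
\item We transfer the rates to new subjects when $U$ is bounded (Theorem~\ref{thm:test}). In finite dimensions we transfer the rate $K^{-\gamma}$ to alternating optimization, up to its tolerance (Theorem~\ref{thm:ao}).
\end{enumerate}
The key observation is that a stationary rank-one step subtracts a positive operator from the marginal covariance of the residual. The residual therefore never becomes rougher than the data. Related consequences of stationarity underlie the critical space of \citet{draisma}. The relaxation and the proof of Theorem~\ref{thm:rates}(ii) follow \citet{jones} and \citet{barron}. The splitting into a core and tails is that of the higher-order singular value decomposition \citep{hosvd}. The main lower bound uses the sign-pattern method, applied to tensors by \citet{malykhin}.

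\section{Statistical Framework}\label{sec:framework}

This section fixes the model and defines the two spectra that govern the error.

\subsection{Random Symmetric Kernels}

Let $\Omega$ be the disjoint union of two unit spheres, let $H=L^2(\Omega)$, and let $\cH$ be the space of symmetric functions in $L^2(\Omega\times\Omega)$, with norm $\|\cdot\|$. We identify elements of $\cH$ with self-adjoint Hilbert--Schmidt operators on $H$, and write $\|\cdot\|_{\op}$ and $\|\cdot\|_{\tr}$ for the operator and trace norms. The geometry of $\Omega$ matters only in the statements about Sobolev norms and heat kernels.

Let $U$ be a centered random element of $\cH$ with $\E\|U\|^2<\infty$, and let $U_1,\dots,U_N$ be independent copies. The covariance operator $C$ has positive eigenvalues $\rho_1\ge\rho_2\ge\cdots$ and orthonormal eigenfunctions $\psi_k$. Almost surely $U=\sum_kZ_k\psi_k$, where the $Z_k$ are uncorrelated and $\E Z_k^2=\rho_k$. For a set $\cV_K=\{\xi_k\otimes\xi_k:k\le K\}$, let $P_{\cV_K}$ be the orthogonal projection onto its span. The in-sample error is
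\[
\cE_K=N^{-1}\sum_{i=1}^N\|U_i-P_{\cV_K}U_i\|^2 .
\]
For a nonnegative statistic $X$, the symbol $\overline X$ stands for either $\E X$ at a fixed $N$ or $\limsup_{N\to\infty}X$. \emph{Every bound on $\overline X$ is asserted in both readings}, the second with probability one.

\subsection{Marginal and Covariance Spectra}

The marginal covariance \citep{chen} is the operator $T=\E\,U^2$ on $H$, where $U^2$ denotes composition. Let $\tau_1\ge\tau_2\ge\cdots$ be its eigenvalues. Define
\begin{equation}\label{eq:tails}
t_m=\sum_{j>m}\tau_j=\min_{\pi}\E\|(I-\pi)U\|^2,\qquad
f_n=\sum_{k>n}\rho_k=\min_{\Pi}\E\|U-\Pi U\|^2 .
\end{equation}
The minima are over orthogonal projections $\pi$ on $H$ of rank at most $m$, and $\Pi$ on $\cH$ of rank at most $n$. Thus $f_n$ is the error of FPCA with $n$ components, and $t_0=f_0=\E\|U\|^2$. Hats denote the same objects with $\E$ replaced by the sample average. Using the population minimizers in the sample versions of \eqref{eq:tails}, and the strong law of large numbers, gives
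\begin{equation}\label{eq:transfer}
\overline{\hat t_m}\le t_m,\qquad \overline{\hat f_n}\le f_n .
\end{equation}

\section{Reduced-Rank Approximation}\label{sec:main}

This section describes the procedure and states the error bounds. All proofs are in Section~\ref{sec:proofs} of the Supplementary Material.

\subsection{The Common Diagonal Assumption}

The first hypothesis of CCQZ is the following, together with $\sum_j|c_{kj}|<B_1$ for all $k$.
\begin{assumption}[Common Diagonal]\label{as:diag}
There is one orthonormal system $\{\eta_j\}$ in $H$ such that $\psi_k=\sum_jc_{kj}\,\eta_j\otimes\eta_j$ for every $k$.
\end{assumption}
They also assume that $\sum_k\sqrt{\rho_k}<\infty$ and that $\sum_k|Z_k|$ is bounded almost surely. We never need the last condition. Put
\[
B=\sum_k\sqrt{\rho_k}\,\|\psi_k\|_{\tr},
\]
so that $B\le B_1\sum_k\sqrt{\rho_k}$ under their hypotheses.

The supplement of CCQZ describes their first hypothesis as equivalent to a uniform bound on $\|\psi_k\|_{\tr}$. The common system is an additional requirement, and orthogonal $\xi_k$ can fail without it. For orthonormal $\eta_1,\eta_2$ and independent random signs $Z_1,Z_2$, take
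\[
\sqrt2\,U=Z_1(\eta_1\otimes\eta_1-\eta_2\otimes\eta_2)+Z_2(\eta_1\otimes\eta_2+\eta_2\otimes\eta_1).
\]
Then $\E\langle U,\xi\otimes\xi\rangle^2=\|\pi\xi\|^4/2$, where $\pi$ projects onto $\mathrm{span}(\eta_1,\eta_2)$. For orthonormal $\xi_k$ these quantities sum to at most $1$, while $\E\|U\|^2=2$. Half of the variance is lost for every $K$. We therefore do not impose orthogonality.

\subsection{Greedy Construction and Error Bounds}

Start from $R_{0,i}=U_i$. For $k=1,2,\dots$, set $W_i^\theta=(1-\theta)R_{k-1,i}+\theta U_i$ and
\begin{equation}\label{eq:greedy}
\begin{aligned}
(\theta_k,\xi_k)&\in\operatorname*{argmin}_{\theta\in[0,1],\ \|\xi\|=1}\ N^{-1}\sum_{i=1}^N\left(\|W_i^\theta\|^2-\langle W_i^\theta,\xi\otimes\xi\rangle^2\right),\\
R_{k,i}&=W_i^{\theta_k}-\langle W_i^{\theta_k},\xi_k\otimes\xi_k\rangle\,\xi_k\otimes\xi_k .
\end{aligned}
\end{equation}
Ties go to the smallest $\theta$ and are otherwise broken by any measurable rule. With $\theta=0$, the selection criterion is that of CCQZ. They define the next residual by projecting $U_i$ onto all functions selected so far, which is the same as subtracting one term when those functions are orthogonal.

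Write $r_k=N^{-1}\sum_i\|R_{k,i}\|^2$. By induction $U_i-R_{K,i}\in\mathrm{span}(\cV_K)$, so $\cE_K\le r_K$. The first result needs no distributional assumption.

\begin{theorem}\label{thm:oracle}
For any $U_1,\dots,U_N\in\cH$, any integers $m,n\ge1$ and any $0\le j\le K$, procedure \eqref{eq:greedy} satisfies
\[
\hat t_K\le\cE_K\le r_K\le\min\left\{2\hat t_m+e^{-(K-j)/m^2}r_j,\ \ \hat t_m+\hat f_n+e^{-(K-j)/(mn)}r_j\right\}.
\]
The lower bound $\hat t_K\le\cE_K$ holds for every choice of $\xi_1,\dots,\xi_K$.
\end{theorem}

The error thus falls geometrically until it reaches the level of the spectral tails, at a speed independent of the ambient dimension. Since this holds for all $m$ and $n$ at once, it yields our main result.

\begin{theorem}\label{thm:rates}
Procedure \eqref{eq:greedy} has the following properties for every $K\ge1$.
\begin{enumerate}
\item[(i)] Suppose that, for some $A,\alpha>0$ and $\beta\ge0$,
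\begin{equation}\label{eq:class}
t_m\le A(m+1)^{-\alpha},\qquad f_n\le A(n+1)^{-\beta}\qquad\text{for all }m,n\ge0 .
\end{equation}
Then
\[
\overline{\cE_K}\le4A\left(\frac{2\gamma}{K}\right)^{\gamma},\qquad
\gamma=\max\left\{\frac\alpha2,\ \frac{\alpha\beta}{\alpha+\beta}\right\}.
\]
\item[(ii)] If $B<\infty$, then $\overline{\cE_K}\le B^2/(1+\sqrt K)^2$.
\item[(iii)] Under Assumption~\ref{as:diag}, almost surely $\theta_k=0$ and the $\xi_k$ are orthonormal until the residual vanishes, and \eqref{eq:greedy} coincides with the CCQZ procedure. Moreover $\cE_K=\hat t_K$, so $\overline{\cE_K}\le t_K$. If also $B<\infty$, then $t_K\le B^2/(4K)$ and $t_K=o(1/K)$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) each imply the bound \eqref{eq:old} under the hypotheses of CCQZ. Part (i) goes beyond $1/K$ whenever $\gamma>1$, with no commutativity. For $\beta=0$ the second condition in \eqref{eq:class} follows from the first, so decay of the marginal spectrum is enough.

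Let $Y_1,Y_2,\dots$ be the orthonormal spherical harmonics on $\Omega$, with Laplace--Beltrami eigenvalues $\nu_1\le\nu_2\le\cdots$. Define the Sobolev norm by
\[
\|u\|_{H^s}^2=\sum_{a,b}(1+\nu_a+\nu_b)^s\langle u,Y_a\otimes Y_b\rangle^2 .
\]
Let $\kappa_p=\sum_ae^{-h\nu_a}Y_a(p)Y_a$ be the heat kernel at $p\in\Omega$ with bandwidth $h>0$. This is the kernel that CCQZ use to smooth streamline endpoints.

\begin{corollary}\label{cor:smooth}
For procedure \eqref{eq:greedy}:
\begin{enumerate}
\item[(i)] For $s>0$, we have $\overline{\cE_K}\le4^{s+1}(s/K)^{s/2}\,\E\|U\|_{H^s}^2$.
\item[(ii)] Suppose each $U_i$ is a sum of at most $q$ terms $(\kappa_p\otimes\kappa_{p'}+\kappa_{p'}\otimes\kappa_p)/2$. Then
\[
\cE_K\le c_h\,q^2\exp\left(-\tfrac14\min\{h,1\}K^{1/3}\right),
\]
where $c_h$ depends only on $h$. The same holds if the sample mean is subtracted first.
\end{enumerate}
\end{corollary}

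\subsection{Optimality}

The next theorem shows that the polynomial rates above cannot be improved.

\begin{theorem}\label{thm:lower}
Fix $K\ge1$. In each case below there is a centered $U$, taking finitely many values, with the stated properties.
\begin{enumerate}
\item[(i)] Given $A,\alpha>0$ and $\beta\ge0$: condition \eqref{eq:class} holds, and $\E\|U-P_{\cV_K}U\|^2\ge c(\alpha,\beta)AK^{-\gamma}$ for all $\xi_1,\dots,\xi_K\in H$, where $c(\alpha,\beta)>0$.
\item[(ii)] Given $s>0$: $\|U\|_{H^s}\le1$ and $f_K\ge\frac12(81K)^{-s/2}$.
\item[(iii)] Assumption~\ref{as:diag} holds, $\|\psi_k\|_{\tr}=1$ for all $k$, and $f_K=t_K=B^2/(4K)>0$.
\end{enumerate}
\end{theorem}

The sample frequencies of finitely many values converge to their probabilities. Hence the same lower bounds hold almost surely for $\liminf_N\cE_K$, however the $\xi_k$ are chosen from the data. Parts (ii) and (iii) apply to all subspaces of dimension $K$, separable or not. In particular, over a Sobolev ball the greedy separable basis has the same worst-case order of error as FPCA with known covariance.

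\subsection{Error for New Subjects}

For bounded kernels, the in-sample bounds extend to independent data.

\begin{theorem}\label{thm:test}
Suppose $\|U\|\le D$ almost surely, and let $U_0$ be a copy of $U$ independent of the sample. For any $\cV_K$ computed from the sample and any $n\ge1$,
\[
\E\|U_0-P_{\cV_K}U_0\|^2\le4\,\E\,\cE_K+5f_n+D^2n/N .
\]
For procedure \eqref{eq:greedy} under \eqref{eq:class}, the left side is at most $36A(2\gamma/K)^\gamma+D^2K/N$.
\end{theorem}

\section{Computation by Alternating Optimization}\label{sec:ao}

This section replaces the global minimization in \eqref{eq:greedy} by finitely many symmetric eigenvalue problems.

\subsection{Notation and Starting Values}

Give $\R^N$ the inner product $\langle z,z'\rangle_N=N^{-1}\sum_iz_iz_i'$ and the corresponding norm $|\cdot|_N$. For an array $W=(W_1,\dots,W_N)$ in $\cH$, define
\[
W[z]=N^{-1}\sum_iz_iW_i,\qquad S_W(\xi)=\big(\langle W_i,\xi\otimes\xi\rangle\big)_{i\le N},\qquad\lambda_W(\xi)=|S_W(\xi)|_N^2 .
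\]
A \emph{dominant eigenvector} is a unit eigenvector whose eigenvalue has the largest modulus.

Let $\hat\eta_1,\hat\eta_2,\dots$ be orthonormal eigenvectors of $\hat T$, in decreasing order of eigenvalue. Let $\hat z_1,\dots,\hat z_N$ be eigenvectors of the matrix $N^{-1}(\langle U_i,U_{i'}\rangle)_{i,i'}$, ordered in the same way and orthonormal for $\langle\cdot,\cdot\rangle_N$. The starting set $\mathcal S(W)$ consists of
\begin{itemize}
\item the vectors $\hat\eta_a$, and $(\hat\eta_a\pm\hat\eta_b)/\sqrt2$ for $a<b$;
\item one dominant eigenvector of $W[\hat z_l]$ for each $l\le N$.
\end{itemize}

\subsection{Algorithm}

In practice the kernels are expanded in $M$ spline functions per variable. We therefore replace $H$ by a subspace of dimension $M$, so that $\mathcal S(W)$ has at most $M^2+N$ elements. Algorithm~\ref{alg} alternates between scores and eigenvectors, as the algorithm of CCQZ does. It has no orthogonality constraint, roughness penalty or sparsity constraint.

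\begin{algorithm}[ht]
\caption{Deflation by alternating optimization}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $U_1,\dots,U_N$; rank $K$; tolerance $\delta>0$. Set $R_{0,i}=U_i$.
\For{$k=1,\dots,K$}
\State $W\gets(R_{k-1,i})_{i\le N}$; if $W=0$, stop with zero residual
\State $\xi\gets$ a maximizer of $\lambda_W$ over $\mathcal S(W)$; \ $z\gets S_W(\xi)/|S_W(\xi)|_N$
\While{$\|W[z]\|_{\op}^2>(1+\delta)\lambda_W(\xi)$}
\State $\xi\gets$ a dominant eigenvector of $W[z]$; \ $z\gets S_W(\xi)/|S_W(\xi)|_N$
\EndWhile
\State $\xi_k\gets\xi$; \ $R_{k,i}\gets W_i-\langle W_i,\xi\otimes\xi\rangle\,\xi\otimes\xi$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ao}
Suppose $U$ takes values in the symmetric kernels over an $M$-dimensional subspace of $H$. For each $k$, the inner loop of Algorithm~\ref{alg} makes at most $2\log M/\log(1+\delta)$ updates. The output satisfies Theorem~\ref{thm:oracle} with $2\delta r_0$ added to the upper bound. Under \eqref{eq:class},
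\[
\overline{\cE_K}\le4A(2\gamma/K)^\gamma+2\delta A .
\]
\end{theorem}

The error bound does not involve $M$. For fixed $\gamma$, the choice $\delta=K^{-\gamma}$ attains the optimal rate with a number of $M\times M$ eigenvalue problems that is polynomial in $K$, $N$ and $\log M$.

\section{Conclusion and Future Directions}

A greedy separable basis does not need commuting realizations, and its error adapts to the marginal and covariance spectra at the optimal worst-case polynomial rate. The proof uses only that each step is stationary and improves on a short list of starting values. This is why the rate survives alternating optimization.

Several questions remain. First, without Assumption~\ref{as:diag} our results concern deflation. We have not proved them for the recursion that projects onto all earlier functions at every step, because that projection need not decrease the marginal covariance. Second, we do not treat roughness penalties or sparsity constraints, and we do not claim Theorem~\ref{thm:rates}(ii) for Algorithm~\ref{alg}. Third, we make no optimality claim for the exponent $1/3$ in Corollary~\ref{cor:smooth}(ii) or for the dependence on $N$ in Theorem~\ref{thm:test}.

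\clearpage
\begin{center}\textbf{\large Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\renewcommand{\thedefinition}{S\arabic{definition}}

\section{Theory and Proofs}\label{sec:proofs}

For arrays, write $\langle W,W'\rangle_N=N^{-1}\sum_i\langle W_i,W_i'\rangle$, with norm $\|\cdot\|_N$. Put
\[
T_W=N^{-1}\sum_iW_i^2,\qquad\lambda_W^*=\sup_{\|\xi\|=1}\lambda_W(\xi),\qquad\Lambda_W=\sup_{\xi\in\mathcal S(W)}\lambda_W(\xi).
\]
We write $\mathbf U=(U_i)_{i\le N}$ and $R_k=(R_{k,i})_{i\le N}$. An orthogonal projection $Q$ on $H$ acts on arrays entrywise, and $\|QW\|_N^2=\tr(QT_W)$. The identity $\langle W[z]\xi,\xi\rangle=\langle S_W(\xi),z\rangle_N$ gives, for any dominant eigenvector $\xi'$ of $W[z]$,
\begin{equation}\label{eq:dual}
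\|W[z]\|_{\op}^2\le|z|_N^2\,\lambda_W(\xi')\le|z|_N^2\,\lambda_W^* .
\end{equation}

The minimum in \eqref{eq:greedy} is attained. Indeed, all the operators are compact, so the objective is continuous on the product of $[0,1]$ and the weakly compact unit ball of $H$. By homogeneity, $\xi$ can be taken to have norm one. The optimal values of $\theta$ form a compact set, so there is a smallest one.

\subsection{Proof of Theorem~\ref{thm:oracle}}

We allow a tolerance throughout, so that the argument also covers Algorithm~\ref{alg}.

\begin{definition}
Let $\delta\ge0$. A unit vector $\xi$ is \emph{$\delta$-stationary} for $W$ if $\lambda_W(\xi)>0$ and $\|W[z]\|_{\op}^2\le(1+\delta)\lambda_W(\xi)$, where $z=S_W(\xi)/|S_W(\xi)|_N$.
\end{definition}

If $W\ne0$, then $\lambda_W^*>0$, and \eqref{eq:dual} shows that every maximizer of $\lambda_W$ is $0$-stationary.

\begin{proposition}\label{prop:step}
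Let $\xi$ be $\delta$-stationary for $W$. Put $\lambda=\lambda_W(\xi)$ and $R_i=W_i-\langle W_i,\xi\otimes\xi\rangle\,\xi\otimes\xi$. Then, for every orthogonal projection $Q$ on $H$ and every $y\in\R^N$,
\[
\|R\|_N^2=\|W\|_N^2-\lambda,\qquad\|QR\|_N^2\le\|QW\|_N^2+\delta\lambda,\qquad\|R[y]\|\le\|W[y]\| .
\]
\end{proposition}
\begin{proof}
Each $R_i$ is the projection of $W_i$ onto the orthogonal complement of the unit vector $\xi\otimes\xi\in\cH$. By linearity, $R[y]$ is the same projection of $W[y]$. This gives the first and third claims.

For the second, let $z=S_W(\xi)/\sqrt\lambda$, $v=W[z]\xi$ and $d=v-\sqrt\lambda\,\xi$. Since $\langle v,\xi\rangle=\sqrt\lambda$, we have $\|d\|^2=\|v\|^2-\lambda\le\delta\lambda$. Squaring the self-adjoint operator $R_i=W_i-\sqrt\lambda\,z_i\,\xi\otimes\xi$ and averaging over $i$ gives
\begin{equation}\label{eq:key}
T_R=T_W-\sqrt\lambda\,(v\otimes\xi+\xi\otimes v)+\lambda\,\xi\otimes\xi=T_W-v\otimes v+d\otimes d .
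\end{equation}
Hence $\tr(QT_R)\le\tr(QT_W)+\|d\|^2$.
\end{proof}

\begin{proposition}\label{prop:gain}
Let $Q=I-\pi$, where $\pi$ projects onto $\mathrm{span}(\hat\eta_1,\dots,\hat\eta_m)$. For every array $W$ and every $n\ge1$,
\begin{align*}
\|W\|_N^2&\le2\|QW\|_N^2+m^2\Lambda_W,\\
\|W\|_N^2&\le\|QW\|_N^2+\sum_{l>n}\|W[\hat z_l]\|^2+mn\Lambda_W .
\end{align*}
\end{proposition}
\begin{proof}
Let $X\in\cH$ and $X_{ab}=\langle X\hat\eta_a,\hat\eta_b\rangle$. At $\xi=(\hat\eta_a\pm\hat\eta_b)/\sqrt2$ we have
\[
\langle X\xi,\xi\rangle=\tfrac12(X_{aa}+X_{bb})\pm X_{ab},
\]
and the squares of these two numbers sum to at least $2X_{ab}^2$. Summing $\langle X\xi,\xi\rangle^2$ over the $m^2$ starting vectors built from $\hat\eta_1,\dots,\hat\eta_m$ therefore gives at least $\|\pi X\pi\|^2$. By symmetry of $X$,
\[
\|X\|^2=\|\pi X\pi\|^2+\|QX\pi\|^2+\|QX\|^2\le\|\pi X\pi\|^2+2\|QX\|^2 .
\]
Taking $X=W_i$ and averaging proves the first inequality.

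For the second, Parseval's identity in $\R^N$ gives
\[
\|W\|_N^2=\|QW\|_N^2+\sum_{l=1}^N\|\pi W[\hat z_l]\|^2 .
\]
For $l\le n$, the operator $\pi W[\hat z_l]$ has rank at most $m$. Its squared norm is thus at most $m\|W[\hat z_l]\|_{\op}^2$, which is at most $m\Lambda_W$ by \eqref{eq:dual}. For $l>n$, drop the projection.
\end{proof}

\begin{proposition}\label{prop:recur}
Consider procedure \eqref{eq:greedy} with $\delta=0$, or Algorithm~\ref{alg} with tolerance $\delta$. The sequence $r_k$ is nonincreasing. For all $k,m,n\ge1$,
\begin{equation}\label{eq:recur}
r_k\le\left(1-\frac1L\right)r_{k-1}+\frac{\hat\epsilon+2\delta r_0}{L}
\end{equation}
holds with $\hat\epsilon=2\hat t_m$ for every real $L\ge m^2$, and with $\hat\epsilon=\hat t_m+\hat f_n$ for every real $L\ge mn$.
\end{proposition}
\begin{proof}
Both procedures satisfy
\begin{equation}\label{eq:progress}
r_k\le r_{k-1}-\Lambda_{R_{k-1}} .
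\end{equation}
For \eqref{eq:greedy}, this is because $\theta=0$ is allowed. For Algorithm~\ref{alg}, it is because the inner loop only increases $\lambda_W(\xi)$, by \eqref{eq:dual}.

We next show that, for all $k$, $Q$ and $y$,
\begin{equation}\label{eq:invariant}
\|QR_k\|_N^2\le\|Q\mathbf U\|_N^2+\delta r_0,\qquad\|R_k[y]\|\le\|\mathbf U[y]\| .
\end{equation}
For \eqref{eq:greedy}, use induction. The arrays satisfying \eqref{eq:invariant} with $\delta=0$ form a convex set containing $\mathbf U$. If it contains $R_{k-1}$, then it contains $W^{\theta_k}$. Either $W^{\theta_k}=0=R_k$, or $\xi_k$ is $0$-stationary for $W^{\theta_k}$ and Proposition~\ref{prop:step} applies. For Algorithm~\ref{alg}, each $\xi_k$ is $\delta$-stationary for $R_{k-1}$. Apply Proposition~\ref{prop:step} repeatedly, and note that the gains $\lambda$ sum to $r_0-r_k\le r_0$.

For the $Q$ of Proposition~\ref{prop:gain}, we have $\|Q\mathbf U\|_N^2=\hat t_m$. The matrix defining the $\hat z_l$ has the same nonzero eigenvalues as $\hat C$, and $\|\mathbf U[\hat z_l]\|^2$ is its $l$th eigenvalue. Hence $\sum_{l>n}\|\mathbf U[\hat z_l]\|^2=\hat f_n$. Proposition~\ref{prop:gain} with $W=R_{k-1}$, together with \eqref{eq:progress} and \eqref{eq:invariant}, now gives
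\[
r_{k-1}\le\hat\epsilon+2\delta r_0+L(r_{k-1}-r_k),
\]
which is \eqref{eq:recur}. In dimension $M$, the case $m>M$ follows from the case $m=M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Iterate \eqref{eq:recur} from $j$ to $K$, with $L=m^2$ or $L=mn$. This gives
\begin{equation}\label{eq:iterated}
r_K\le\hat\epsilon+2\delta r_0+e^{-(K-j)/L}r_j ,
\end{equation}
and $\delta=0$ is the upper bound. For the lower bound, let $\pi$ project onto $\mathrm{span}(\xi_1,\dots,\xi_K)$. Then $I-\pi$ annihilates every element of $\mathrm{span}(\cV_K)$, so $\|U_i-P_{\cV_K}U_i\|\ge\|(I-\pi)U_i\|$. Average the squares and use the sample version of \eqref{eq:tails}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

\begin{proof}[Proof of (i)]
We keep the tolerance $\delta$. Given a real $L\ge1$, use Proposition~\ref{prop:recur} as follows.
\begin{itemize}
\item If $\beta\le\alpha$, take $m=\lfloor L^{1/2}\rfloor$ and $\hat\epsilon=2\hat t_m$.
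\item If $\beta>\alpha$, take $m=\lfloor L^{\beta/(\alpha+\beta)}\rfloor$, $n=\lfloor L^{\alpha/(\alpha+\beta)}\rfloor$ and $\hat\epsilon=\hat t_m+\hat f_n$.
\end{itemize}
In both cases \eqref{eq:transfer} and \eqref{eq:class} give $\overline{\hat\epsilon}\le2AL^{-\gamma}$ and $\overline{r_0}\le A$. In the almost sure reading, one event of probability one serves for all $m$ and $n$.

Put $y_k=\max\{\overline{r_k}-2\delta A,0\}$. This sequence is nonincreasing and at most $A$. Expectation and $\limsup$ are both monotone, subadditive and positively homogeneous. So \eqref{eq:recur} gives
\[
y_k\le(1-1/L)\,y_{k-1}+2AL^{-\gamma-1}\qquad\text{for all }L\ge1 .
\]
We may assume $y_K>0$. For $k\le K$, choose $L=(4A/y_{k-1})^{1/\gamma}\ge1$. Then $y_k\le(1-1/(2L))\,y_{k-1}$. Since $(1-x)^{-1/\gamma}\ge1+x/\gamma$ for $0\le x<1$,
\[
\left(\frac{4A}{y_k}\right)^{1/\gamma}\ge L\left(1+\frac1{2\gamma L}\right)=\left(\frac{4A}{y_{k-1}}\right)^{1/\gamma}+\frac1{2\gamma}.
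\]
Summing over $k$ yields
\begin{equation}\label{eq:rate}
\overline{r_K}\le4A(2\gamma/K)^\gamma+2\delta A .
\end{equation}
Take $\delta=0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\zeta_l=(\langle U_i,\psi_l\rangle)_{i\le N}$ and $\hat B=\sum_l|\zeta_l|_N\|\psi_l\|_{\tr}$. By the Cauchy--Schwarz inequality,
\[
\hat B^2\le B\cdot N^{-1}\sum_{i=1}^N\sum_l\frac{\|\psi_l\|_{\tr}}{\sqrt{\rho_l}}\langle U_i,\psi_l\rangle^2 .
\]
The average on the right is over independent, identically distributed variables with mean $B$. Hence $\hat B$ is finite almost surely and $\overline{\hat B^2}\le B^2$.

For any array $W$, trace duality and \eqref{eq:dual} give
\[
\langle W,\mathbf U\rangle_N=\sum_l\langle W[\zeta_l],\psi_l\rangle\le\hat B\sqrt{\lambda_W^*}.
\]
Taking $W=\mathbf U$ and using $\lambda_{\mathbf U}^*\le r_0$ shows that $b:=\hat B^2-r_0\ge0$. Now let $\theta\in[0,1]$ and $W=W^\theta$ at step $k$. Since $\lambda_W^*\ge2\theta\hat B\sqrt{\lambda_W^*}-\theta^2\hat B^2$,
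\[
r_k\le\|W\|_N^2-\lambda_W^*\le\|W\|_N^2-2\theta\langle W,\mathbf U\rangle_N+\theta^2\hat B^2=(1-\theta)^2r_{k-1}+\theta^2b .
\]
We may assume $r_K>0$, which forces $b>0$. The choice $\theta=r_{k-1}/(r_{k-1}+b)$ gives $1/r_k\ge1/r_{k-1}+1/b$. Therefore, by Cauchy--Schwarz again,
\[
\frac1{r_K}\ge\frac1{r_0}+\frac Kb\ge\frac{(1+\sqrt K)^2}{r_0+b}=\frac{(1+\sqrt K)^2}{\hat B^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
Almost surely $U_i=\sum_jw_{ij}\,\eta_j\otimes\eta_j$. Write $w_j=(w_{ij})_{i\le N}$, so that $\hat T=\sum_j|w_j|_N^2\,\eta_j\otimes\eta_j$. For any nonzero array $W$ of this diagonal form, with coefficient vectors $w_j'$,
\[
|S_W(\xi)|_N=\Big|\sum_j\langle\xi,\eta_j\rangle^2w_j'\Big|_N\le\max_j|w_j'|_N\qquad(\|\xi\|=1).
\]
By strict convexity of the Euclidean ball, equality holds exactly when $\xi$ lies in the span of those $\eta_j$ that share one coefficient vector of maximal norm.

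Suppose inductively that $R_{k-1}\ne0$ arises from $\mathbf U$ by deleting $k-1$ terms with the largest $|w_j|_N$. Then $W^\theta$ has coefficients $\theta w_j$ at the deleted indices and $w_j$ at the others. Its best rank-one step removes the squared norm of one coefficient. The resulting error is at least $r_{k-1}-\max_j|w_j|_N^2$, where the maximum is over undeleted indices, and $\theta=0$ attains this value. Hence $\theta_k=0$.

The vector $\xi_k$ lies in the span of finitely many undeleted $\eta_j$ with the same $w_j$. Rotating these $\eta_j$ leaves the representation of the sample unchanged, so we may take $\xi_k$ to be one of them. This completes the induction. The $\xi_k$ are orthonormal and $R_{k,i}=U_i-P_{\cV_k}U_i$. The procedure is therefore that of CCQZ, with or without their orthogonality constraint. Moreover $\cE_K=\hat t_K$, and \eqref{eq:transfer} gives $\overline{\cE_K}\le t_K$.

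The nonzero eigenvalues of $T$ are among the numbers $\sum_k\rho_kc_{kj}^2$. As in CCQZ, it follows that $\sum_j\sqrt{\tau_j}\le\sum_{j,k}\sqrt{\rho_k}\,|c_{kj}|=B$. With $x=\sum_{j\le K}\sqrt{\tau_j}$,
\[
t_K\le\sqrt{\tau_K}\sum_{j>K}\sqrt{\tau_j}\le\frac xK\sum_{j>K}\sqrt{\tau_j}\le\frac{x(B-x)}K\le\frac{B^2}{4K}.
\]
The second inequality also gives $Kt_K\le B\sum_{j>K}\sqrt{\tau_j}\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:smooth}}

\begin{proof}
On two spheres, $\nu_a=\ell(\ell+1)$ for $2\ell^2<a\le2(\ell+1)^2$. Hence
\begin{equation}\label{eq:weyl}
1+\nu_a\ge a/4,\qquad\nu_a\le a .
\end{equation}
Let $\pi_m$ project onto $\mathrm{span}(Y_1,\dots,Y_m)$.

(i) We have
\[
t_m\le\E\|(I-\pi_m)U\|^2\le(1+\nu_{m+1})^{-s}\,\E\|U\|_{H^s}^2\le4^s(m+1)^{-s}\,\E\|U\|_{H^s}^2 .
\]
Apply Theorem~\ref{thm:rates}(i) with $\alpha=s$ and $\beta=0$.

(ii) By rotation invariance, $\mu=\sum_ae^{-h\nu_a}Y_a(p)^2<\infty$ does not depend on $p$. For $m\ge0$ we have $\|(I-\pi_m)\kappa_p\|^2\le\mu e^{-h\nu_{m+1}}$, and in particular $\|\kappa_p\|^2\le\mu$. The triangle inequality and \eqref{eq:weyl} give
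\[
r_0\le q^2\mu^2,\qquad\hat t_m\le\|(I-\pi_m)\mathbf U\|_N^2\le q^2\mu^2e^{-h(m-3)/4}.
\]
Subtracting the sample mean cannot increase $\|(I-\pi_m)\mathbf U\|_N$ or $r_0$. Apply Theorem~\ref{thm:oracle} with $j=0$ and $m=\lceil K^{1/3}\rceil\le2K^{1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the theorem of \citet{warren}: if $p\ge v\ge1$, then $p$ real polynomials of degree at most $d$ in $v$ variables realize at most $(4edp/v)^v$ sign vectors in $\{-1,1\}^p$.

\begin{proposition}\label{prop:rigid}
Let $1\le n\le m$ and $1\le K\le mn/250$. There are symmetric $m\times m$ matrices $X_1,\dots,X_n$ with entries $\pm1$ such that, for all $c_{lk}\in\R$ and $x_k\in\R^m$,
\[
\sum_{l=1}^n\Big\|X_l-\sum_{k=1}^Kc_{lk}\,x_kx_k^{\intercal}\Big\|_F^2\ge\frac{nm^2}8 .
\]
\end{proposition}
\begin{proof}
Consider the entries of the $n$ approximating matrices on and above the diagonal. They are $p=nm(m+1)/2$ nonzero cubic polynomials in $v=K(m+n)$ variables, and $v/p\le0.016$. The function $x\log(12e/x)$ increases on $(0,12)$ and is below $0.122$ at $x=0.016$. By Warren's theorem, the polynomials realize at most $e^{0.122p}$ sign vectors.

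By Hoeffding's inequality, a uniformly random sign vector differs from a fixed one in at most $p/4$ places with probability at most $e^{-p/8}$. Since $0.122<1/8$, some sign vector differs from every realized one in more than $p/4$ places. Use it to define $X_1,\dots,X_n$.

Each disagreement of sign contributes at least $1$ to the squared error. So the error is at least $p/4\ge nm^2/8$ whenever none of the polynomials vanishes. Such parameter values are dense, and the error is continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Put $\beta'=\max\{\alpha,\beta\}$, so that $\gamma/\alpha+\gamma/\beta'=1$. Let
\[
L=250K,\qquad m=\lceil L^{\gamma/\alpha}\rceil,\qquad n=\lceil L^{\gamma/\beta'}\rceil,\qquad\sigma^2=2^{-\beta'}AL^{-\gamma}.
\]
Then $n\le m$, $mn\ge250K$ and $\sigma^2\le A\min\{m^{-\alpha},n^{-\beta}\}$. Take $X_1,\dots,X_n$ from Proposition~\ref{prop:rigid}, and set
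\[
U=\frac{\varepsilon\sigma}{m}\sum_{a,b\le m}(X_J)_{ab}\,Y_a\otimes Y_b ,
\]
where $\varepsilon$ is a random sign and $J$ is independent of it and uniform on $\{1,\dots,n\}$. Then $\|U\|=\sigma$ and $t_m=f_n=0$, so \eqref{eq:class} holds.

The map $u\mapsto\pi_mu\pi_m$ is a contraction that fixes $U$ and sends $\xi\otimes\xi$ to $\pi_m\xi\otimes\pi_m\xi$. Proposition~\ref{prop:rigid} therefore gives $\E\|U-P_{\cV_K}U\|^2\ge\sigma^2/8$ for every $\cV_K$.

(ii) Let $m=\lceil2\sqrt K\rceil\le3\sqrt K$. Let $\phi_1,\dots,\phi_p$ be an orthonormal basis of the symmetric kernels over $\mathrm{span}(Y_1,\dots,Y_m)$, so that $p=m(m+1)/2\ge2K$. Set $U=\varepsilon(3m)^{-s/2}\phi_J$, now with $J$ uniform on $\{1,\dots,p\}$. By \eqref{eq:weyl}, $\|U\|_{H^s}\le1$. The covariance has $p$ equal positive eigenvalues, so
\[
f_K=(1-K/p)(3m)^{-s}\ge\tfrac12(81K)^{-s/2}.
\]

(iii) Let $U=\sum_{j\le2K}\varepsilon_j\,Y_j\otimes Y_j$ with independent random signs, and take $\psi_j=Y_j\otimes Y_j$. Then $B=2K$ and $f_K=t_K=K$.
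\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}

\begin{proof}
Let $V$ and $V_i$ be the projections of $U$ and $U_i$ onto the first $n$ eigenfunctions $\psi_k$, or onto all of them if there are fewer. Let $C_n$ and $\hat C_n$ be the population and sample second moment operators of $V$. Put $F=C_n^{-1/2}(C_n-\hat C_n)$, with the inverse taken on the span of these eigenfunctions. By independence,
\[
\E\|F\|_{\mathrm{HS}}^2\le N^{-1}\E\left[\|C_n^{-1/2}V\|^2\|V\|^2\right]\le D^2n/N .
\]
Let $P^\perp=I-P_{\cV_K}$ and $x=\tr(P^\perp C_n)=\|P^\perp C_n^{1/2}\|_{\mathrm{HS}}^2$. Then
\[
x-\tr(P^\perp\hat C_n)=\tr(P^\perp C_n^{1/2}F)\le\sqrt x\,\|F\|_{\mathrm{HS}}\le\tfrac12x+\tfrac12\|F\|_{\mathrm{HS}}^2 .
\]
Also,
\[
\tr(P^\perp\hat C_n)=N^{-1}\sum_i\|P^\perp V_i\|^2\le2\cE_K+2N^{-1}\sum_i\|U_i-V_i\|^2 .
\]
Hence $\E x\le4\,\E\,\cE_K+4f_n+D^2n/N$. Conditional on the sample, the error for $U_0$ has mean $\tr(P^\perp C)\le x+f_n$. This proves the first claim.

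For the second, take $n=K$. We always have $\hat f_K\le\cE_K$. Moreover $\hat f_K\to f_K$ almost surely, because $\hat C\to C$ in Hilbert--Schmidt norm and $\tr\,\hat C\to\tr\,C$. The almost sure reading of Theorem~\ref{thm:rates}(i) thus gives $f_K\le4A(2\gamma/K)^\gamma$. Its other reading gives the same bound for $\E\,\cE_K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ao}}

\begin{proof}
Proposition~\ref{prop:gain} with $m=M$ shows that the starting value satisfies $\lambda_W(\xi)\ge\|W\|_N^2/M^2>0$. By \eqref{eq:dual}, each update multiplies $\lambda_W(\xi)$ by more than $1+\delta$. Since $\lambda_W(\xi)\le\|W\|_N^2$, there are at most $2\log M/\log(1+\delta)$ updates. On exit, $\xi$ is $\delta$-stationary, as required in Proposition~\ref{prop:recur}. The two error bounds are \eqref{eq:iterated} and \eqref{eq:rate}, combined with $\cE_K\le r_K$.
\end{proof}

\end{document}
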